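# Approximating Minimum Target Sets at High Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Minimum Target Set Selection (MINTSS) we are given a social network on $n$ nodes and must find a cheapest seed set whose expected spread is at least $\eta$. Goyal, Bonchi, Lakshmanan and Venkatasubramanian proved that a greedy algorithm reaches spread $\eta-\epsilon$ at $1+\ln(\eta/\epsilon)$ times the optimal cost. They showed that submodularity alone gives essentially nothing better, and conjectured the same barrier for the independent cascade model.

We improve the factor for this model. Let $\Delta=n-\eta$ be the expected number of nodes that may stay inactive, and let $L\approx\ln n+\ln^+(1/\epsilon)$. On directed networks with arbitrary costs we obtain the factor $\ln(n+\Delta/\epsilon)+O(\ln L)$, and we show that its $\ln n$ cannot be lowered unless P = NP. On undirected networks we obtain $\ln(1+\Delta/\epsilon)+O(\ln L)$ with arbitrary costs, and $11+\ln^+(\Delta/\epsilon)$ with unit costs. In particular, when the shortfall is a fixed fraction of $\Delta$, the last factor is a constant, while the greedy bound diverges as $\eta/n$ approaches 1.

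**Keywords:** Social Networks · Influence Propagation · Independent Cascade · Approximation Analysis · MINTSS

## 1 Introduction

A campaign that spreads by word of mouth starts from a few paid seeds, and its organizer wants to reach a given audience as cheaply as possible. Goyal et al. (2013) studied this problem under the name MINTSS. Their main theorem says that whenever the expected spread is monotone and submodular, their algorithm Greedy-Mintss misses the threshold $\eta$ by at most $\epsilon$ and pays at most $1+\ln(\eta/\epsilon)$ times the optimum.

Some campaigns, such as safety warnings and product recalls, must reach nearly everyone. The relevant quantity is then $\Delta=n-\eta$, the expected number of people who may be missed, and the shortfall should be no larger than $\Delta$. The greedy bound is weak here. For $\epsilon=\Delta$ it is about $\ln(n/\Delta)$, which grows without limit as the requirement tightens. The greedy algorithm can really lose a factor of this order (Appendix B).

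Under the independent cascade (IC) model this loss is avoidable. The probability that a node stays inactive satisfies correlation inequalities that are much stronger than submodularity. They would be easier to exploit if we knew how an optimal solution divides its allowance $\Delta$ among the nodes. Our algorithms learn a usable division. Each node gets a small *tolerance*, and tolerances are raised only when a failed attempt shows that they are too strict.

### 1.1 Our Contributions

Write $\ln^+x=\ln\max(x,1)$ and $L=\lceil 3+\ln n+\ln^+(1/\epsilon)\rceil$. All results are for the IC model.

- On directed networks with arbitrary costs we achieve the factor $\ln(n+\Delta/\epsilon)+2\ln L+O(1)$ (Section 4, Theorem 1). For $\epsilon=\Delta=n^{-C}$, this lowers $(C+1)\ln n$ to $(1+o(1))\ln n$ in randomized polynomial time. For $\epsilon=\Delta=2^{-n}$, given exact activation probabilities, it lowers $\Theta(n)$ to $O(\ln n)$.

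- With unit costs we meet the threshold with no shortfall, within the factor $\ln n+2\ln\ln(3n^2/\Delta)+O(1)$ (Corollary 1). The bound of Zhang et al. (2014) is $\ln(\eta n/\Delta)+O(1)$.

- The term $\ln n$ is necessary on directed networks (Theorem 2).

- On undirected networks with arbitrary costs, that term can be removed. We achieve $\ln(1+\Delta/\epsilon)+O(\ln L)$ (Section 5, Theorem 3). For $\epsilon=\Delta\ge n^{-C}$ this is $O(\ln\ln n)$.

- On undirected networks with unit costs we achieve $11+\ln^+(\Delta/\epsilon)$, in randomized polynomial time however small $\Delta$ and $\epsilon$ are. Moreover, $1+\delta$ times the optimal number of seeds suffices to leave $O(\Delta/\delta^2)$ nodes inactive in expectation (Theorem 4).

These bounds give no asymptotic gain when $\Delta=\Theta(n)$, and we claim nothing for the linear threshold model.

Section 2 fixes notation and states the results we use, and Section 3 reviews earlier work. Section 6 lists open problems.

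## 2 Preliminaries

A social network is a directed graph $G=(V,E)$ with $|V|=n$ and node costs $c(v)>0$. In the IC model (Kempe et al. 2003), each arc $(u,v)$ is *live* independently with probability $p_{u,v}$. A seed set $S$ activates the nodes reachable from it along live arcs, and $\sigma(S)$ is their expected number.

The network is *undirected* if $p_{u,v}=p_{v,u}$ for all pairs. The active set then has the same law if we toss one coin per edge. The components of the live graph are called *clusters*, and $u\leftrightarrow S$ means that the cluster of $u$ meets $S$.

**Problem 1 (MINTSS).** Given $0<\eta\le n$, find $S\subseteq V$ of minimum cost $c(S)$ such that $\sigma(S)\ge\eta$.

Let $q_v(S)$ be the probability that $v$ stays inactive. The *loss* of $S$ is
$$Z(S)=\sum_v q_v(S)=n-\sigma(S).$$
We fix an optimal solution $S^*$, so $Z(S^*)\le\Delta$, and put $\mathit{OPT}=c(S^*)$. We abbreviate $S\cup\{u\}$ and $S\setminus\{u\}$ to $S+u$ and $S-u$.

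Call a function $\Psi:2^V\to\mathbb R_{\ge0}$ a *deficit* if it is non-increasing and the gain $\Psi(S)-\Psi(S+u)$ is non-increasing in $S$. Non-negative combinations of deficits are deficits, and so is $(\Psi-a)^+$ for a constant $a$. Every deficit satisfies
$$\Psi(S)-\Psi(S\cup Y)\le\sum_{u\in Y}\bigl(\Psi(S)-\Psi(S+u)\bigr).\tag{1}$$

We use four known results.

**Fact 1** (van den Berg, Häggström and Kahn 2006, Theorem 3.1 and equation (17)). In any network, $q_v(X)\,q_v(Y)\le q_v(X\cap Y)\,q_v(X\cup Y)$ for all $v$, $X$ and $Y$.

**Fact 2** (Kozma and Nitzan 2024, Lemma 2). In an undirected network, for every set $T$ and node $u$,
$$\sum_{t\in T}\Pr[u\leftrightarrow t\mid t\not\leftrightarrow T-t]\le1.$$
Terms whose condition has probability zero are omitted. (That case follows by continuity in the edge probabilities.)

**Fact 3** (Chekuri, Vondrák and Zenklusen 2010). Let $f$ be monotone and submodular, with $f(\emptyset)=0$ and all marginal values at most $\rho$. If $X$ contains each element independently, then for $s>0$,
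$$\Pr[f(X)\le \mathbb Ef(X)-s]\le\exp\bigl(-s^2/(2\rho\,\mathbb Ef(X))\bigr).$$

**Fact 4** (Karger 1999). The probability that an undirected multigraph with independently failing edges becomes disconnected has a fully polynomial randomized approximation scheme.

Simulation estimates $q_v(S)$ to additive error $\xi$ in time polynomial in the input size and $1/\xi$. Our algorithms use polynomially many estimates, so with high probability all of them are accurate. The proofs assume this event.

## 3 Related Work

Wolsey (1982) analysed the greedy algorithm for submodular cover. Long and Wong (2011) and Goyal et al. (2013) applied it to seed minimization. The latter paper, first posted in 2010, also shows that the factor $(1-\delta)\ln(\eta/\epsilon)$ is hard for general submodular functions, and conjectures this for the IC and linear threshold models. For IC, Theorem 2 confirms the conjectured bound at $\epsilon=1$. Theorem 1 beats it whenever $n^{-O(1)}\le\epsilon\le n^{-a}$ and $\Delta\le n^{1-a}$ for a fixed $a>0$.

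The closest later result is Theorem 3 of Zhang et al. (2014). For unit costs and $\eta<n$, it removes the shortfall at the factor $\ln(\eta n/\Delta)+O(1)$. Kuhnle et al. (2017) and Han et al. (2017) give scalable algorithms, again with logarithmic guarantees. These analyses rest on submodularity, and none of them improves as $\Delta$ decreases.

Khanna and Lucier (2014) showed that greedy influence maximization beats $1-1/e$ by a constant on undirected IC networks. That guarantee concerns the number of active nodes and does not control a small loss. Source location (see Kortsarz and Nutov 2012) is a deterministic relative of our problem, with connectivity demands in place of tolerances.

Fact 1 goes back to van den Berg and Kahn (2001). Kozma and Nitzan derived Fact 2 from the results of van den Berg et al. (2006) while studying critical percolation. We also borrow several algorithmic ideas. Raising tolerances is in the spirit of Clarkson's (1995) iterative reweighting. Lemma 5 is a variant of the multi-objective continuous greedy method of Chekuri et al. (2010). Lemma 6 combines isolation by sampling at all scales (Valiant and Vazirani 1986) with rounding and alteration, as used for column-sparse covering programs by Chekuri and Quanrud (2019).

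## 4 Minimum Target Set Selection in Directed Networks

### 4.1 A Bicriteria Approximation

**Theorem 1.** *For any IC network, any costs and any $\epsilon>0$, Algorithm 2 finds with high probability a set $S$ with $\sigma(S)\ge\eta-\epsilon$ and*
$$c(S)\le\mathit{OPT}\cdot\bigl(\ln(n+\Delta/\epsilon)+2\ln L+O(1)\bigr).$$
*Its running time is polynomial in the input size and $1/\epsilon$. Given an oracle for the values $q_v(S)$, it is deterministic, and its number of steps is polynomial in the input size and $L$.*

We begin with the consequence of Fact 1 that we need.

**Lemma 1.** *Let $g:[0,1]\to\mathbb R_{\ge0}$ be continuous and non-decreasing, with $g(e^t)$ convex in $t$. Then $S\mapsto g(q_v(S))$ is a deficit.*

**Proof.** Let $S\subseteq S'$ and $u\notin S'$. We may assume $q_v(S')>0$, since otherwise the gain at $S'$ is zero. Fact 1 applied to $S+u$ and $S'$ gives
$$\frac{q_v(S+u)}{q_v(S)}\le\frac{q_v(S'+u)}{q_v(S')}.\tag{2}$$
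For $r\in[0,1]$, the difference $g(y)-g(ry)$ is non-increasing in $r$ and, by convexity, non-decreasing in $y$. As $q_v(S)\ge q_v(S')$, the gain at $S$ is at least the gain at $S'$. ∎

Given tolerances $z_v>0$, define
$$a_v(S)=\ln^+\bigl(q_v(S)/z_v\bigr).$$
This is a deficit by Lemma 1. Call $v$ *low* if $z_v<q_v(S^*)$. If $v$ is not low, then $a_v(S\cup S^*)=0$ for every $S$.

**Lemma 2.** *Suppose all tolerances start at $\tau$ and each raise adds at most $\tau$ to any one node. For any $\beta>0$, the total added to nodes $v$ at moments when $z_v<\beta q_v(S^*)$ is at most $\beta\Delta$.*

**Proof.** Just after the last such raise of $v$ we have $z_v<\beta q_v(S^*)+\tau$. So $v$ has received at most $\beta q_v(S^*)$. Sum over $v$. ∎

The next procedure reduces a deficit $\Psi$ as long as it can do so at the rate promised by a budget $\kappa$. It uses estimates $\hat\Psi$ with additive error at most $\zeta=1/(10nL)$.

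> **Algorithm 1** Descend$(\Psi,S_0,\kappa)$
>
> 1. Set $S\leftarrow S_0$.
> 2. If $\hat\Psi(S)\le1/2$, return $S$.
> 3. Look for $u\notin S$ with $c(u)\le\kappa$ and $\hat\Psi(S+u)/\hat\Psi(S)\le1-(1-1/L)\,c(u)/\kappa+1/n$.
> 4. If there is none, *stall* at $S$. Otherwise set $S\leftarrow S+u$ and go to line 2.

**Lemma 3.** *If Descend returns $S$, then $\Psi(S)\le1$ and*
$$c(S\setminus S_0)\le\kappa\Bigl(1+\tfrac{L}{L-1}\bigl(4+\ln^+\Psi(S_0)\bigr)\Bigr).$$
*If it stalls at $S$, then $\Psi(S\cup Y)\ge\Psi(S)/L>0$ for every $Y$ with $c(Y)\le\kappa$.*

**Proof.** A returned set has $\Psi(S)\le1/2+\zeta\le1$. In line 3 we have $\Psi(S)\ge1/4$, and the estimated ratio is within $4\zeta\le1/n$ of the true one.

An accepted node therefore multiplies $\Psi$ by at most $\exp(2/n-(1-1/L)c(u)/\kappa)$. There are at most $n$ steps. If all added nodes but the last have total cost $x$, then
$$1/4\le\Psi(S_0)\exp\bigl(2-(1-1/L)x/\kappa\bigr).$$
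The last node costs at most $\kappa$, and the cost bound follows.

At a stall, every $u\in Y$ has gain at most $\Psi(S)(1-1/L)c(u)/\kappa$. Now apply (1). ∎

We try the budgets $\kappa=(1+1/L)^i\min_vc(v)$ for $i=0,1,2,\dots$ in turn. Only polynomially many are needed to pass $c(V)$. Let Finish$(S_0,D)$ run Descend from $S_0$ on the deficit $(Z-D)^+/\epsilon$ with these budgets, until a run does not stall. The following lemma is the guarantee of Goyal et al. in a form that allows additive errors.

**Lemma 4.** *If $Z(S_0\cup Y)\le D$, then Finish$(S_0,D)$ reaches loss at most $D+\epsilon$ at additional cost at most $c(Y)\bigl(\ln^+(Z(S_0)/\epsilon)+O(1)\bigr)$.*

**Proof.** If $Y=\emptyset$, nothing is added. Otherwise, by Lemma 3, no run with $\kappa\ge c(Y)$ stalls. So the successful run has $\kappa\le(1+1/L)c(Y)$. Since $\ln^+(Z(S_0)/\epsilon)\le L$, the factor $(L+1)/(L-1)$ changes the bound only by an additive constant. ∎

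The main algorithm applies Descend to a different deficit. Define
$$\phi_v(q)=\begin{cases}q,&q\le ez_v,\\ ez_v\ln(q/z_v),&q>ez_v,\end{cases}$$
$$\Psi_z(S)=\sum_va_v(S)+\frac1\epsilon\Bigl(\sum_v\phi_v(q_v(S))-\Delta\Bigr)^+.$$
The derivative of $\phi_v(e^t)$ is $\min(e^t,ez_v)$, which is non-decreasing. Hence $\Psi_z$ is a deficit by Lemma 1. Note also that $\phi_v(q)\le q$.

> **Algorithm 2** Tolerance-Mintss
>
> For each budget $\kappa$ in turn, set every $z_v\leftarrow\tau=(\Delta+\epsilon)/n$ and repeat the following $2nL$ times.
>
> 1. Run Descend$(\Psi_z,\emptyset,\kappa)$. If it returns a set, output that set and halt.
> 2. Otherwise it stalls at some $S$. Raise each $z_v$ by $\tau\,\hat a_v(S)/\sum_w\hat a_w(S)$. If the denominator is zero, pass to the next budget.

Here $\hat a_v$ and $\hat\Psi_z$ are computed from the same estimates of the $q_v$. As $z_v\ge\epsilon/n$, an error of $\zeta\epsilon/(2n^2)$ in each $q_v$ ensures both $|\hat\Psi_z-\Psi_z|\le\zeta$ and $\sum_v|\hat a_v-a_v|\le\zeta$.

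**Proof of Theorem 1.** *Coverage.* The output has $\Psi_z(S)\le1$. Thus $a_v(S)\le1$ for every $v$, so $\phi_v(q_v(S))=q_v(S)$. The second term of $\Psi_z$ then gives $Z(S)\le\Delta+\epsilon$.

*Termination.* Suppose that $\kappa\ge\mathit{OPT}$ and a run stalls at $S$. At $S\cup S^*$, the second term of $\Psi_z$ vanishes and only low nodes contribute to the first. By Lemma 3,
$$\sum_{v\text{ low}}a_v(S)\ge\Psi_z(S\cup S^*)\ge\Psi_z(S)/L.$$
Since $\hat\Psi_z(S)>1/2$, it follows that
$$\sum_{v\text{ low}}\hat a_v(S)\ge\frac{\hat\Psi_z(S)}{L}-2\zeta\ge\frac{\hat\Psi_z(S)}{2L}\ge\frac1{2L}\sum_v\hat a_v(S).$$
So each raise gives at least $\tau/(2L)$ to low nodes. If all $2nL$ runs stalled, low nodes would receive at least $n\tau>\Delta$, contrary to Lemma 2. The algorithm therefore halts with $\kappa\le(1+1/L)\mathit{OPT}$. This also proves the time bounds.

*Cost.* Throughout, $\sum_vz_v\le(1+2L)(\Delta+\epsilon)$, $a_v\le L$ and $\phi_v\le ez_vL$. Hence
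$$\Psi_z(\emptyset)\le nL+eL(1+2L)(1+\Delta/\epsilon)\le7L^2(n+\Delta/\epsilon).$$
The logarithm of the right side is $O(L)$, so Lemma 3 gives the stated factor. ∎

**Corollary 1.** *With unit costs and $\eta<n$, we can find with high probability a set with $\sigma(S)\ge\eta$ and*
$$|S|\le\mathit{OPT}\cdot\bigl(\ln n+2\ln\ln(3n^2/\Delta)+O(1)\bigr),$$
*in time polynomial in the input size and $1/\Delta$.*

**Proof.** Apply Theorem 1 with $\epsilon=\Delta/(2n)$. Estimate each $q_v(S)$ to within $\epsilon/2$, and add the node with the largest estimate. This lowers the loss by at least $Z(S)/n-\epsilon$. The remaining loss is at most $(1-1/n)(\Delta+\epsilon)+\epsilon\le\Delta$. ∎

### 4.2 An Inapproximability Result

**Theorem 2.** *Fix $\delta>0$. On directed IC networks it is NP-hard to find $S$ with $\sigma(S)\ge\eta-\epsilon$ that meets either of the following requirements.*

1. *$c(S)\le(1-\delta)\ln n\cdot\mathit{OPT}$. This holds for any prescribed, polynomial-time computable $\epsilon=\epsilon(n)\in(0,1]$, even when $\Delta\le n\epsilon$.*
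2. *$|S|\le(\frac12-\delta)\ln n\cdot\mathit{OPT}$, with unit costs and $\epsilon=\Delta$.*

On the instances of claim 1, Theorem 1 gives $(1+o(1))\ln n$ as long as $\ln(1/\epsilon)\le n^{o(1)}$. Claim 2 shows that the results of Section 5 need undirectedness.

**Proof.** Take a Set Cover instance with $N$ elements, $m$ sets and optimum $k$. For every fixed $\delta'>0$, it is NP-hard to approximate $k$ within $(1-\delta')\ln(N+m)$ (Dinur and Steurer 2014). Create one node for each set and $r$ copies of each element. Join each set to the copies of its elements by arcs of probability 1.

For claim 1, let $r$ be a large constant. Add nodes $b$ and $h$, an arc $(b,h)$ of probability $1-\epsilon$, and arcs of probability 1 from $h$ to all sets. Sets cost 1, the node $b$ costs $1/r$, and all other nodes cost $n^3$. Put $\Delta=\epsilon(m+1)$.

Seeding $b$ and $s$ sets that leave $x$ elements uncovered gives loss $\epsilon(1+m-s+rx)$, and omitting $b$ cannot lower it. Thus $\mathit{OPT}\le k+1/r$. A solution as in the claim uses no node of cost $n^3$ and has $rx\le s+1$. It yields a cover of size at most $s+(s+1)/r$. Since $n\le r(N+m)$, this is at most $(1-\delta/2)k\ln(N+m)$ when $r$ and the instance are large enough.

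For claim 2, use no extra nodes and put $r=2m+1$ and $\epsilon=\Delta=m$. Then $\mathit{OPT}\le k$. In a solution, replace each seeded copy by a set containing its element, which does not increase the loss. A loss of at most $2m<r$ forces the resulting sets to form a cover. The claim follows because $n\le(N+m)^2$. ∎

## 5 Undirected Networks

In an undirected network, Fact 2 limits how many separate parts of the network one node can help. We use it first to remove the term $\ln n$ from Theorem 1.

**Theorem 3.** *For any undirected IC network, any costs and any $\epsilon>0$, we can find with high probability a set $S$ with $\sigma(S)\ge\eta-\epsilon$ and*
$$c(S)\le\mathit{OPT}\cdot\bigl(\ln(1+\Delta/\epsilon)+O(\ln L)\bigr),$$
*in time polynomial in the input size and $1/\epsilon$.*

With unit costs, the term $O(\ln L)$ disappears too, as does the dependence of the running time on $1/\epsilon$.

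**Theorem 4.** *For any undirected IC network with unit costs, each of the following can be found with high probability.*

1. *For $\delta\in(0,1]$, a set $T$ with $|T|\le(1+\delta)\mathit{OPT}$ and $Z(T)\le66\Delta/\delta^2$, in time polynomial in the input size and $1/\delta$.*
2. *For $\epsilon\ge0$, a set $S$ with $\sigma(S)\ge\eta-\epsilon$ and*
$$|S|\le\mathit{OPT}\cdot\Bigl(11+\ln^+\min\Bigl\{\frac\Delta\epsilon,\ \frac\eta\epsilon,\ \frac\eta{\mathit{OPT}}\Bigr\}\Bigr),$$
*in time polynomial in the input size. For $\epsilon=0$ the first two fractions are read as $\infty$.*

### 5.1 Arbitrary Costs

We first construct a cheap random seed set that is likely to meet the tolerance of any given node. We then show that the violations can all be repaired cheaply.

**Lemma 5.** *Within the time bound of Theorem 3, we can find tolerances $z_v\ge\epsilon/n$ and the law of a random set $X$, containing each node independently, such that*
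$$\sum_vz_v\le4(\Delta+\epsilon),\qquad \mathbb Ec(X)=O(\ln L)\,\mathit{OPT},\qquad \mathbb Ea_v(X)\le L^{-6}\ \text{ for all }v.$$

**Proof.** For each budget $\kappa$ in turn, start with $z_v=\tau=(\Delta+\epsilon)/n$ and make up to $3n$ attempts. An attempt begins with $X=\{u:c(u)\le\kappa/n\}$. A *nudge* at $u$ changes the law of $X$ by adding $u$ with probability $1/L$, using a fresh coin. Memberships remain independent. Put
$$\bar a_v=\mathbb Ea_v(X),\qquad\Gamma=\sum_v(L^6\bar a_v)^L,\qquad\omega_v=(L^6\bar a_v)^L/\Gamma.$$

The attempt succeeds once the estimate of $\Gamma$ is at most $1/2$. Until then, it nudges any $u$ with $\kappa/n<c(u)\le\kappa$ whose nudge is estimated to multiply $\Gamma$ by at most $1-c(u)/(6\kappa)$. If there is no such $u$, the attempt stalls and each $z_v$ is raised by $\tau\hat\omega_v$. The estimates $\hat\omega_v$ are normalized to sum to 1, so $\sum_vz_v\le4n\tau$ throughout.

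*Accuracy.* An error $\xi\le1/L$ in each $L^6\bar a_v$ changes each term of $\Gamma$ by at most $eL\xi\max(1,\Gamma)$. Polynomially many samples of $X$ and of the cascade therefore ensure that $\Gamma\le1$ on success and $\Gamma\ge1/4$ before it. They also give each multiplier to within $1/(24n)$, and $\omega$ to within $1/6$ in total variation.

*Success.* The inequality $\Gamma\le1$ gives $\bar a_v\le L^{-6}$. Initially $\Gamma\le nL^{7L}$, and each nudge multiplies $\Gamma$ by at most $1-c(u)/(8\kappa)$. So in any attempt the costs of the nudged nodes, with repetition, sum to $O(\kappa L\ln L)$. Hence there are $O(nL\ln L)$ nudges, and $\mathbb Ec(X)=O(\kappa\ln L)$.

*Stalls.* Let $\kappa\ge\mathit{OPT}$. For nodes with $\bar a_v>0$, put
$$y_{v,u}=\mathbb E[a_v(X)-a_v(X+u)]/\bar a_v\in[0,1].$$
A nudge at $u$ multiplies $\Gamma$ by
$$\sum_v\omega_v(1-y_{v,u}/L)^L\le1-\tfrac12\sum_v\omega_vy_{v,u}.$$
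If $v$ is not low, (1) gives $\sum_{u\in S^*}y_{v,u}\ge1$. Nodes $u$ with $c(u)\le\kappa/n$ contribute nothing to this sum.

Suppose the low nodes had $\omega$-mass at most $1/2$. Then some $u\in S^*$ with $c(u)>\kappa/n$ would have $\sum_v\omega_vy_{v,u}\ge c(u)/(2\kappa)$. Its multiplier would be at most $1-c(u)/(4\kappa)$, so it would pass the test. At a stall, therefore, the low nodes have mass above $1/2$ and receive at least $\tau/3$. By Lemma 2 this cannot happen $3n$ times. So some attempt succeeds with $\kappa\le(1+1/L)\mathit{OPT}$. ∎

**Lemma 6.** *Let the network be undirected, and let $X$ be as in Lemma 5. With probability at least $4/5$ over $X$, there is a set $Y$ with $c(Y)=O(\mathbb Ec(X)/L)$ and $Z(X\cup Y)\le200L^2(\Delta+\epsilon)$.*

**Proof.** *Step 1: isolating the clusters.* For each $i=0,\dots,\lceil\log_2n\rceil$, draw $6L$ independent sets, each containing every node independently with probability $2^{-i}$. This gives $R\le9L^2$ samples. A *client* is a pair $j=(T,t)$, where $T$ is one of the samples and $t\in T$. Its weight is $w_j=2^i$, where $i$ is the level of $T$. Put
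$$z_j=z_t,\qquad Q_j(S)=q_t\bigl(S\cup(T-t)\bigr).$$

Let $P(C)$ be the probability that the node set $C$ is a cluster. Then
$$Z(S)=\sum_{C\cap S=\emptyset}|C|\,P(C),\qquad Q_j(S)=\sum_{C\cap S=\emptyset,\ C\cap T=\{t\}}P(C).$$
Call $C$ *isolated* if some sample of level $i=\lceil\log_2|C|\rceil$ meets it in exactly one node. One such sample does so with probability $|C|2^{-i}(1-2^{-i})^{|C|-1}\ge1/(2e)>1/6$.

The sum of $|C|P(C)$ over non-isolated sets thus has expectation at most $ne^{-L}\le\epsilon/20$. Also $\mathbb E\sum_jw_jz_j=R\sum_vz_v$. By Markov's inequality we can fix the samples so that, for every $S$,
$$Z(S)\le\epsilon+\sum_jw_jQ_j(S),\qquad\text{and}\qquad\sum_jw_jz_j\le72L^2(\Delta+\epsilon).\tag{3}$$
Discard the clients with $Q_j(\emptyset)=0$. For the others let $b_j(S)=\ln^+(Q_j(S)/z_j)$. This is a deficit, and $b_j\le a_t\le L$. In particular $\mathbb Eb_j(X)\le L^{-6}$.

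*Step 2: each node matters to few clients.* Let $\gamma=1/(256L^2)$ and
$$N_j=\{u:\Pr[u\leftrightarrow t\mid t\not\leftrightarrow T-t]\ge\gamma\}.$$
By Fact 2, each node lies in at most $R/\gamma=O(L^4)$ of the sets $N_j$.

If $u\notin N_j$, then $Q_j(\{u\})\ge(1-\gamma)Q_j(\emptyset)$. By (2), $Q_j(S+u)\ge(1-\gamma)Q_j(S)$ for all $S$. So adding $u$ never lowers $b_j$ by more than $2\gamma$.

*Step 3: concentration outside $N_j$.* Let $X'$ be an independent copy of $X$, and define
$$G_j(W)=\mathbb E\,b_j\bigl((W\setminus N_j)\cup(X'\cap N_j)\bigr).$$
Memberships are independent, so $\mathbb EG_j(X)=\mathbb Eb_j(X)\le1/4$. The function $G_j(\emptyset)-G_j$ is monotone, submodular and at most $L$, and its marginal values are at most $2\gamma$. Fact 3 with $s=1/4$ gives
$$\Pr[G_j(X)>1/2]\le e^{-1/(64\gamma L)}=e^{-4L}.$$

*Step 4: repair inside $N_j$.* Draw further independent copies $X_1,\dots,X_{6L}$ of $X$, and set
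$$Y=\bigcup_{j:\ b_j(X)>1}N_j\cap(X_1\cup\dots\cup X_{6L}).$$
Since $\Pr[b_j(X)>1]\le L^{-6}$, Step 2 gives
$$\mathbb Ec(Y)\le L^{-6}\cdot6L\cdot(R/\gamma)\,\mathbb Ec(X)=O(\mathbb Ec(X)/L).$$

Suppose $b_j(X)>1$ and $G_j(X)\le1/2$. Given $X$, each set $(X\setminus N_j)\cup(X_i\cap N_j)$ has $b_j\le1$ with probability at least $1/2$, independently over $i$. All these sets lie in $X\cup Y$. Hence, for every client,
$$\Pr[b_j(X\cup Y)>1]\le e^{-4L}+2^{-6L}\le2e^{-4L}.$$
There are at most $nR\le9L^2e^L$ clients, and $L\ge3$. So with probability at least $0.98$, all clients have $Q_j(X\cup Y)\le ez_j$. In that case (3) gives $Z(X\cup Y)\le200L^2(\Delta+\epsilon)$. Finally, $c(Y)\le10\,\mathbb Ec(Y)$ with probability at least $0.9$. ∎

**Proof of Theorem 3.** Sample $X$ from Lemma 5 and let $D=200L^2(\Delta+\epsilon)$. Compute $S_1=\text{Finish}(X,D)$ and then $S=\text{Finish}(S_1,\Delta)$. The loss of $S$ is at most $\Delta+\epsilon$.

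With probability at least $0.7$, we have $c(X)\le10\,\mathbb Ec(X)$ and the set $Y$ of Lemma 6 exists. By Lemma 4, the first call then costs $O(L)\,c(Y)=O(\ln L)\,\mathit{OPT}$. By Lemma 4 applied to $S^*$, the second call costs at most
$$\mathit{OPT}\cdot\bigl(\ln((D+\epsilon)/\epsilon)+O(1)\bigr)=\mathit{OPT}\cdot\bigl(\ln(1+\Delta/\epsilon)+O(\ln L)\bigr).$$
To obtain high probability, repeat with fresh samples of $X$ and keep the cheapest result. ∎

### 5.2 A Constant Factor for Unit Costs

If $\Delta=0$, it is optimal to seed one node in each component formed by the edges of probability 1. Assume $\Delta>0$, and in this subsection let $\tau=\Delta/n$.

> **Algorithm 3** Local-Mintss
>
> For $k=1,2,\dots$, set $T\leftarrow V$ and every $z_v\leftarrow\tau$, and repeat the following while $\sum_vz_v\le33\Delta/\delta^2$.
>
> 1. For as long as possible, add a node $v\notin T$ with $\hat q_v(T)>\frac32z_v$, or delete a node $t\in T$ with $\hat q_t(T-t)<\frac34z_t$.
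> 2. If $|T|\le(1+\delta)k$, output $T$ and halt.
> 3. Otherwise raise $z_t$ by $\tau$ for every $t\in T$.

The probabilities in line 1 may be exponentially small, so plain simulation is not enough. Let $F(S)$ be the probability that some node stays inactive. The next lemma is proved in Appendix A.

**Lemma 7.** *In an undirected network, all $q_v(S)$ can be estimated to additive error $\xi F(S)$, with high probability, in time polynomial in the input size and $1/\xi$.*

**Proof of Theorem 4.** *Running time in claim 1.* Let $U(T)$ be the expected number of clusters disjoint from $T$. Then
$$U(T)-U(T+v)=q_v(T).$$
We require each estimate in line 1 to satisfy $|\hat q-q|\le(\tau+q)/20$. An added node then has $q_v(T)\ge\frac98z_v$, and a deleted node has $q_t(T-t)\le\frac78z_t$. So every move lowers the potential
$$\Pi=U(T)+\sum_{t\in T}z_t$$
by at least $\tau/8$. Initially $\Pi=\sum_vz_v$, and a raise increases both sides equally. Hence there are $O(n/\delta^2)$ moves and raises for each $k$. Moreover, whenever line 1 is executed,
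$$F(T)\le U(T)\le33\Delta/\delta^2.$$
Since $F(T-t)\le F(T)+q_t(T-t)$, Lemma 7 with $\xi=\delta^2/(660n)$ supplies the required accuracy at each step.

*Loss in claim 1.* When line 1 ends,
$$q_v(T)\le2z_v\ \text{ for all }v,\qquad q_t(T-t)\ge z_t/2\ \text{ for all }t\in T.\tag{4}$$
Any output therefore has $Z(T)\le2\sum_vz_v\le66\Delta/\delta^2$.

*Size in claim 1.* It suffices to show that the algorithm halts if it reaches $k=\mathit{OPT}$. Consider a raise, and let $E_t$ be the event $t\not\leftrightarrow T-t$. A union bound and Fact 2 give
$$\sum_{t\in T}\Pr[t\leftrightarrow S^*\mid E_t]\le\sum_{u\in S^*}\sum_{t\in T}\Pr[u\leftrightarrow t\mid E_t]\le k.$$
Let $\ell$ be the number of $t\in T$ with $z_t<(8/\delta)q_t(S^*)$. For every other $t\in T$, (4) gives
$$\Pr[t\not\leftrightarrow S^*\mid E_t]\le 2q_t(S^*)/z_t\le\delta/4.$$
Hence $|T|\le k+\ell+\delta|T|/4$. At a raise we also have $k<|T|/(1+\delta)\le(1-\delta/2)|T|$, so $\ell\ge\delta|T|/4$.

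By Lemma 2 with $\beta=8/\delta$, all raises together add at most $(4/\delta)(8/\delta)\Delta$. So $\sum_vz_v$ never exceeds $33\Delta/\delta^2$. Each raise adds at least $\tau$, so the algorithm must halt in line 2.

*Claim 2.* Let $k=\mathit{OPT}$. Start from the set $T$ of claim 1 with $\delta=1$, so that $|T|\le2k$ and $Z(T)\le66\Delta$. Repeatedly add the node that minimizes the estimated loss, and stop when the estimate is at most $\Delta+\epsilon-\tau/8$. All the sets examined have $F\le Z\le66\Delta$, so Lemma 7 estimates their losses to within $\tau/8$ in polynomial time.

Write $x=Z(S)-\Delta$ for the current excess. The output has $x\le\epsilon$, and the procedure must stop once $x\le\epsilon-\tau/4$. Before it stops, $Z(S)\ge3\Delta/4$. The best available gain is at least $Z(S)/n\ge3\tau/4$, and by (1) it is at least $x/k$. The chosen node loses at most $\tau/4$ against the best, so it gains at least
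$$\max\{x/k-\tau/4,\ \tau/2\}.$$

Let $x_0$ be the initial excess and $\mu=\max(\epsilon,k\tau)$. By the first bound, each step replaces $x-k\tau/4$ by at most $1-1/k$ times its value. After $\lceil k\ln^+(x_0/\mu)\rceil$ steps we have $x\le\mu+k\tau/4\le\epsilon+5k\tau/4$. By the second bound, the procedure stops within $3k$ further steps.

Finally, $x_0\le\min(\eta,65\Delta)$, and so
$$\frac{x_0}{k\tau}=\frac{x_0(\eta+\Delta)}{k\Delta}\le\frac{66\eta}{k}.$$
Thus $x_0/\mu\le66\min\{\Delta/\epsilon,\eta/\epsilon,\eta/k\}$. The output has at most $5k+1+k\ln^+(x_0/\mu)$ nodes, and $6+\ln66<11$. ∎

## 6 Conclusions

The factor $1+\ln(\eta/\epsilon)$ is essentially optimal for general submodular coverage, but not for independent cascades with a high coverage threshold. When $\epsilon$ is a fixed fraction of $\Delta$, we obtain $\ln n+O(\ln L)$ on directed networks, $O(\ln L)$ on undirected networks, and a constant on undirected networks with unit costs.

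We leave three questions open. Can the term $O(\ln L)$ in Theorem 3 be made constant? How far can the dependence on $\Delta/\epsilon$ be reduced on undirected networks? Is a comparable improvement possible in the linear threshold model, where Fact 1 fails already for a node with two in-neighbours of weight $1/2$?

## Appendix A: Proof of Lemma 7

The case $S=\emptyset$ is trivial. Otherwise contract $S$ to one node, so that $F(S)$ is the probability that the live graph is disconnected. This probability is zero exactly when the edges of probability 1 connect the graph, and then every $q_v(S)$ is zero.

If $F(S)>0$, we sample the live graph conditioned on being disconnected, by the self-reduction of Jerrum et al. (1986). Decide the edges one at a time. Given the earlier decisions, the next edge $e$ is live with conditional probability
$$\frac{p_eF_1}{p_eF_1+(1-p_e)F_0},$$
where $F_1$ and $F_0$ are the disconnection probabilities after also contracting or deleting $e$. Using Fact 4, estimate both to relative error $\xi/(100|E|)$, with negligible failure probability. The resulting sample is within $\xi/10$ of the conditional law in total variation.

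Polynomially many samples now estimate $q_v(S)/F(S)$ to additive error $\xi/3$, for every $v$. Multiplying by an estimate of $F(S)$ with relative error $\xi/3$ proves the lemma. ∎

## Appendix B: Example Illustrating the Performance of the Greedy Algorithm

Greedy-Mintss repeatedly adds the node with the largest increase of $\min(\sigma,\eta)$ per unit cost. The following instance shows that it does not satisfy Theorem 1.

Take a node $h$ of cost 1 and $m$ nodes of cost $1/4$, so $n=m+1$. The node $h$ has an arc of probability 1 to each cheap node, and each cheap node has an arc of probability $1/2$ to $h$. Let $\epsilon=\Delta=2^{-m-1}$. Seeding $h$ activates everyone, so $\mathit{OPT}\le1$.

After $j<m$ cheap seeds, the loss is $Z_j=(n-j)2^{-j}>\Delta+\epsilon$, so the algorithm continues. Another cheap seed at least halves the loss, and therefore gains at least $2(Z_j-\Delta)$ per unit cost. The node $h$ gains only $Z_j-\Delta$. So the algorithm buys all $m$ cheap nodes, and its ratio is at least $m/4=\Omega(\ln(\eta/\epsilon))$. On this instance the factor in Theorem 1 is $O(\ln m)$.
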